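# CoVaR-based portfolio selection from a Gaussian sample: solvability and estimation error at small asset-to-observation ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study portfolio optimization with CoVaR estimated by linear quantile regression. Returns are normal, short sales are allowed, the expected-return constraint is known, and the ratio of assets to observations tends to $r>0$. We give a formula for a critical ratio $r_*$. When $r_*$ is small, the estimated problem loses its solution at $r=r_*(1+O(r_*^{1/30}))$. The formula is therefore asymptotically exact for deep stress levels, and also near the boundary of solvability of the true problem. As $r\to0$, the excess risk of the estimated portfolio is an explicit constant times $r^{2/3}$, and the reported risk falls below the true minimum by three times as much.

## 1. Introduction

How much data does it take to choose a portfolio by CoVaR? In the scheme of Markowitz (1952) the investor fixes an expected return and minimizes a measure of risk. Zalewska (2017) took for that measure the conditional value-at-risk of Adrian and Brunnermeier (2016). With $n$ assets and short sales allowed, the problem reads

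$$
\begin{cases}\operatorname{CoVaR}(x)\to\min\\ x^{\mathrm T}\mu=E\\ x_1+\dots+x_n=1.\end{cases}\tag{1}
$$

For normal returns with known parameters she solved (1) under a condition $\Delta>0$, and showed that a solution may otherwise fail to exist. Pang et al. (2022) and Kim (2023) optimize CoVaR in other specified models.

In practice CoVaR is estimated from $T$ observations, commonly by quantile regression. An optimizer can exploit the estimation errors, and with too many assets it drives the estimated risk to $-\infty$. The critical value of $n/T$ was computed by the replica method for expected shortfall (Ciliberti et al., 2007) and for parametric VaR (Varga-Haszonits and Kondor, 2008). Prüser et al. (2021) survey the subject.

Those objectives are convex, whereas a sample or regression quantile need not be convex in the portfolio. Optimizing it resembles the error-counting perceptron of Gardner and Derrida (1988) and projection pursuit (Montanari and Zhou, 2022). Criteria of this kind show cube-root asymptotics in fixed dimension (Kim and Pollard, 1990). In growing dimension, Mukherjee et al. (2021) obtain rates for the related maximum score estimator. We know of no earlier threshold formula or exact error constant for portfolios chosen by such a quantile.

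This paper obtains both, for normal returns and small limiting ratios $r=\lim n/T$. To leading order, estimation replaces the normal quantile $b$ in Zalewska's solvability condition and optimal value by a smaller number $b_\tau$. That number is determined by the ground state energy of a spherical spin glass. For fixed confidence levels and a fixed market, we do not determine the critical ratio exactly.

The proof uses the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). Reducing a random optimization problem to a spin glass when there are many terms per variable follows Dembo et al. (2017). The usual Gaussian approximation of maxima (Chernozhukov et al., 2014) leaves an error of order $r^{2/3}$, up to logarithms, which is as large as the effect we measure. We use a multiplicative form of the Lindeberg replacement whose error is of order $r^{3/4}$, up to logarithms.

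## 2. Risk measured by $\mathrm{CoVaR}^{=}$

Let $R\sim\mathcal N(\mu,\Sigma)$, where $\Sigma>0$ and $\mu$ is not parallel to $(1,\dots,1)^{\mathrm T}$. The stressed asset is $Y=R_1$, with standard deviation $\sigma_1$. For $\alpha,\beta\in(0,1/2)$ put $a=-\Phi^{-1}(\alpha)$ and $b=-\Phi^{-1}(\beta)$, and write $\varphi=\Phi'$. Let $q$ be the first column of $\Sigma/\sigma_1$, and let $Q=\Sigma-qq^{\mathrm T}$. Then

$$
\operatorname{CoVaR}(x)=\operatorname{VaR}_\beta\big(x^{\mathrm T}R\mid Y=-\operatorname{VaR}_\alpha(Y)\big)
=-x^{\mathrm T}\mu+a\,x^{\mathrm T}q+b\sqrt{x^{\mathrm T}Qx}.
$$

We keep the notation of Zalewska (2017). Deleting the first row and column of $Q$ gives a positive definite matrix $\widehat Q$. Put $\widehat\mu=(\mu_j-\mu_1)_{j\ge2}$, $\widehat q=(q_j-\sigma_1)_{j\ge2}$, $\widehat E=E-\mu_1$, and

$$
\alpha_C=\widehat\mu^{\mathrm T}\widehat Q^{-1}\widehat\mu,\qquad
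\beta_C=\widehat\mu^{\mathrm T}\widehat Q^{-1}\widehat q,\qquad
\gamma_C=\widehat q^{\mathrm T}\widehat Q^{-1}\widehat q,
$$

$$
s=\frac ab\sqrt{\gamma_C-\beta_C^2/\alpha_C},\qquad \Delta=\alpha_C\,b^2(1-s^2).
$$

We assume $\Delta>0$, that is, $0\le s<1$. Problem (1) then has a unique solution $x_*$, and

$$
\operatorname{CoVaR}(x_*)=K+\frac{|\widehat E|}{\alpha_C}\sqrt\Delta,\qquad
K=-E+a\Big(\sigma_1+\frac{\widehat E\beta_C}{\alpha_C}\Big).\tag{2}
$$

The conditional standard deviation of its return is $\sigma_*=\sqrt{x_*^{\mathrm T}Qx_*}=b|\widehat E|/\sqrt\Delta$.

## 3. Risk measured by estimated $\mathrm{CoVaR}^{=}$

Let $R^1,\dots,R^T$ be independent copies of $R$, with first coordinates $Y^i$. Let $(A(x),B(x))$ be the regression quantile of Koenker and Bassett (1978), which minimizes

$$
\sum_{i=1}^T\rho_\beta\big(x^{\mathrm T}R^i-A-BY^i\big),\qquad \rho_\beta(t)=t\,(\beta-\mathbf 1\{t<0\}).
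$$

With $Y_{(j)}$ denoting the $j$-th smallest $Y^i$, the estimator of Adrian and Brunnermeier is

$$
\operatorname{CoVaR}_T(x)=-A(x)-B(x)\,Y_{(\lceil\alpha T\rceil)}.
$$

The *sample problem* is (1) with $\operatorname{CoVaR}_T$ as its objective. Its constraints are unchanged.

Throughout, $n,T\to\infty$ with $n/T\to r\in(0,\infty)$. The numbers $\alpha,\beta,E,\mu_1,\sigma_1,\alpha_C,\beta_C,\gamma_C$ stay fixed in this limit, and $\mu,\Sigma$ are otherwise arbitrary. We write "w.h.p." for "with probability tending to one".

Define a function $\xi$ by

$$
\xi(0)=0,\qquad \xi'(t)=\frac{e^{b^2t/(1+t)}}{\sqrt{1-t^2}}.\tag{3}
$$

For $H\ge0$ let

$$
\mathcal E(H)=\inf_\psi\ \frac12\Big[(1+H^2)\psi(0)+\int_0^1\Big(\xi''(t)\psi(t)+\frac1{\psi(t)}\Big)dt\Big],\tag{4}
$$

where $\psi:[0,1)\to(0,\infty)$ ranges over concave non-increasing functions. The function $\mathcal E$ depends only on $\beta$. By Lemma 5, it is strictly increasing and at least $1$, and $H/\mathcal E(H)$ increases strictly from $0$ to $1$. Define the **critical ratio** by

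$$
r_*=\frac{b^2}{(1+a^2)\,\mathcal E(H_*)^2},\qquad\text{where}\quad \frac{H_*}{\mathcal E(H_*)}=s.\tag{5}
$$

It tends to zero when $\alpha\to0$, uniformly in $s$. It also tends to zero when $s\to1$.

**Theorem 1.** *There are constants $r_0,C>0$, depending only on $\beta$, such that the following holds for all $\alpha\in(0,1/2)$ and $s\in[0,1)$ with $r_*\le r_0$.*

1. *If $r\le r_*(1-Cr_*^{1/30})$, then w.h.p. the sample problem has a solution for every $E$.*
2. *If $r\ge r_*(1+Cr_*^{1/30})$, then w.h.p. the sample problem is unbounded below for every $E$.*

To describe the solution when $r<r_*$, put $\tau=\sqrt{(1+a^2)r}$ and let $H_\tau>0$ solve $\mathcal E(H_\tau)=b/\tau$. Set

$$
b_\tau=\tau H_\tau,\qquad \kappa_\tau=\mathcal E'(H_\tau),\qquad \Delta_\tau=\alpha_C\,(b_\tau^2-b^2s^2).
$$

Then $bs<b_\tau<b$, and $\Delta_\tau$ decreases to zero as $r$ increases to $r_*$. Below, $1\pm\varepsilon$ denotes a factor lying in $[1-\varepsilon,1+\varepsilon]$.

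**Theorem 2.** *For every $\beta$, $s\in[0,1)$ and $\varepsilon\in(0,1)$ there is $r_1>0$, independent of $\alpha$, with the following property. If $E\ne\mu_1$ and $r\le\min\{r_1,(1-\varepsilon)r_*\}$, then w.h.p. the sample problem is solvable and each solution $x_T$ satisfies*

$$
\operatorname{CoVaR}(x_*)-\operatorname{CoVaR}_T(x_T)=(1\pm\varepsilon)\,\frac{|\widehat E|}{\alpha_C}\big(\sqrt\Delta-\sqrt{\Delta_\tau}\big),\tag{6}
$$

$$
\operatorname{CoVaR}(x_T)-\operatorname{CoVaR}_T(x_T)=(1\pm\varepsilon)\,\frac{|\widehat E|\,b_\tau}{\sqrt{\Delta_\tau}}\Big(\frac b{\kappa_\tau}-b_\tau\Big).\tag{7}
$$

At fixed confidence levels the leading terms are elementary.

**Corollary 1.** *Fix $\alpha$ and $\beta$. As $s\to1$,*

$$
r_*\sim\frac8{27}\,\frac{b^2e^{-b^2/2}}{1+a^2}\,(1-s)^{3/2}.\tag{8}
$$

*Now fix also $s<1$, $E\neq\mu_1$ and $\varepsilon>0$, and put $\varrho=\big((1+a^2)e^{b^2/2}\,r/b^2\big)^{2/3}$. For all sufficiently small $r$, w.h.p. each solution satisfies*

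$$
\begin{aligned}
\operatorname{CoVaR}(x_T)&=\operatorname{CoVaR}(x_*)+(1\pm\varepsilon)\,\tfrac34\,b\sigma_*\varrho,\\
\operatorname{CoVaR}_T(x_T)&=\operatorname{CoVaR}(x_*)-(1\pm\varepsilon)\,\tfrac94\,b\sigma_*\varrho.
\end{aligned}\tag{9}
$$

The proofs are in the Appendix. We first give three examples.

### 3.1. Example 1

Let $2\le b^2\le3$, a range that contains $\beta=5\%$. Then the whole curve (5) is explicit (Section 4.7). Put

$$
\mathcal E_0(t)=t\sqrt{\xi''(t)}+\int_t^1\sqrt{\xi''(t')}\,dt'.\tag{10}
$$

As $t$ runs from the root of $t\xi''(t)=\xi'(t)$ to $1$, the curve is

$$
s=\frac{\sqrt{t\xi''(t)-\xi'(t)}}{\mathcal E_0(t)},\qquad r_*=\frac{b^2}{(1+a^2)\,\mathcal E_0(t)^2}.
$$

For $\beta=5\%$ and $s=0$, numerical evaluation gives $t\approx0.529$, $\mathcal E(0)\approx5.24$ and $r_*\approx0.099/(1+a^2)$.

### 3.2. Example 2

For comparison, estimate the conditional quantile by the least squares line, lowered by $b$ residual standard deviations. A Wishart computation (Section 4.7) gives the critical ratio

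$$
\frac{b^2(1-s^2)}{1+a^2+b^2}.\tag{11}
$$

This is linear in $1-s$ near $s=1$, in contrast with (8). For $s=0$ and $\alpha\to0$, the quotient of (11) by $r_*$ tends to $\mathcal E(0)^2$. In that limit, at $\beta=5\%$, quantile regression needs about 27 times as many observations before an optimal portfolio exists.

### 3.3. Example 3

Under normality, minimizing $\operatorname{VaR}_\beta$ subject to the constraints of (1) gives the Markowitz portfolio. Suppose the investor minimizes historical VaR instead, that is, minus the $\lceil\beta T\rceil$-th smallest observed return. Then, for every $E$ and all sufficiently small $r$, (9) holds for VaR, with $a=0$ and with $\sigma_*$ the Markowitz standard deviation (Section 4.7).

## 4. Appendix: proofs & auxiliary results

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\beta$ unless stated otherwise. In Sections 4.2 and 4.5, $r$ is below a sufficiently small such constant and $L=\log(1/r)$. We write $\mathbb P_T$ for the sample average.

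### 4.1. Reduction to a sphere

Let $d=n-1$ and $y=(Y-\mu_1)/\sigma_1$. Parametrize portfolios by $z=\widehat Q^{1/2}(x_2,\dots,x_n)^{\mathrm T}\in\mathbb R^d$. Then

$$
x^{\mathrm T}R=x^{\mathrm T}\mu+(x^{\mathrm T}q)\,y+z\cdot g,
$$

where $g\sim\mathcal N(0,I_d)$ is independent of $y\sim\mathcal N(0,1)$. Let $(A_z,B_z)$ be the regression quantile of $z\cdot g_i$ on $(1,y_i)$.

Almost surely this is unique for all $z$ at once. Indeed, almost surely the $y_i$ are distinct, and all the sums $\sum_ic_iy_i$ and $\sum_{i\ne j}c_i(y_i-y_j)$ with $c_i\in\{\beta,\beta-1\}$ are non-zero. Suppose the convex, coercive objective were minimal on a segment. On some open subsegment each residual has constant sign, and at most one vanishes identically. If none vanishes, the derivative in $B$ gives $\sum_ic_iy_i=0$. If the $j$-th vanishes, the derivative along the segment gives $\sum_{i\ne j}c_i(y_i-y_j)=0$. Both are impossible.

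Put $a_T=-y_{(\lceil\alpha T\rceil)}$, so that $a_T\to a$ in probability. By uniqueness and coercivity,

$$
h(z)=-A_z+a_TB_z
$$

is continuous and positively homogeneous. Equivariance of the regression gives $\operatorname{CoVaR}_T(x)=-x^{\mathrm T}\mu+a_T\,x^{\mathrm T}q+h(z)$.

Let $m=\widehat Q^{-1/2}\widehat\mu$ and $k=\widehat Q^{-1/2}\widehat q$. Then $x^{\mathrm T}\mu=\mu_1+z\cdot m$ and $x^{\mathrm T}q=\sigma_1+z\cdot k$. Choose $e_1=\pm m/|m|$ so that the feasible set is

$$
\{z:\ z\cdot e_1=\ell\},\qquad \ell=|\widehat E|/\sqrt{\alpha_C}.
$$

Choose a unit vector $e_2\perp e_1$ such that $ak+bs\,e_2$ is parallel to $e_1$. On the feasible set,

$$
\operatorname{CoVaR}(x)=K+b|z|-bs\,z\cdot e_2,\qquad
\operatorname{CoVaR}_T(x)=K_T+J(z).\tag{12}
$$

Here $J(z)=h(z)-bs_T\,z\cdot e_2$, while $s_T=sa_T/a\to s$ and $K_T\to K$ in probability.

Continuity and homogeneity give a criterion valid for every $E$. If $J>0$ on the unit sphere of $e_1^\perp$, then $J$ is coercive on the feasible set and attains its minimum. If $J(u)<0$ for some $u\perp e_1$, then $J(\ell e_1+tu)\to-\infty$ as $t\to\infty$.

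### 4.2. Uniform linearization of the regression

Let $w=(1,y)$. For $\theta=(u,v)$ with $u\in S^{d-1}$, $v\in\mathbb R^2$ and $|v|\le1$, put

$$
I_\theta=\mathbf 1\{u\cdot g+b<v\cdot w\},\qquad Z(\theta)=(\mathbb P_T-\mathbb E)\big[w(I_\theta-\beta)\big].
$$

We use Plackett's identity. For standard normal $X,X'$ with correlation $t$,

$$
\frac{\partial}{\partial t}\,\mathbb P(X<x,\ X'<x)=\frac{e^{-x^2/(1+t)}}{2\pi\sqrt{1-t^2}}.\tag{13}
$$

**Lemma 1.** *For each fixed $\delta\in[r,3]$, w.h.p.*

$$
\sup_{|\theta-\theta'|\le\delta}|Z(\theta)-Z(\theta')|\le C\big(\sqrt{r\delta L}+r^{3/4}\big).
$$

*Proof.* By (13), two half-spaces with a common threshold and unit normals $u,u'$ disagree with probability at most $\arccos(u\cdot u')/\pi\le|u-u'|/2$. Since $\varphi\le1/2$, it follows that

$$
\mathbb P(I_\theta\ne I_{\theta'}\mid y)\le|w|\,|\theta-\theta'|.\tag{14}
$$

Hence $\mathbb E|w(I_\theta-I_{\theta'})|^j\le C^jj!\,|\theta-\theta'|$ for $j\ge1$. Take an $r$-net of the parameter set with at most $(C/r)^{d+2}$ points. Bernstein's inequality and a union bound show that w.h.p.

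$$
|Z(\theta)-Z(\theta')|\le C\big(\sqrt{r\delta L}+rL\big)
$$

for all net points at distance at most $3\delta$.

It remains to treat pairs with $|\theta-\theta'|\le r$. The sets $D=\{I_\theta\ne I_{\theta'}\}$ then satisfy $\mathbb P(D)\le\mathbb E|w|\mathbf 1_D\le2r$. They are symmetric differences of half-spaces in $\mathbb R^{d+1}$, so they have at most $N=(2eT/(d+2))^{2(d+2)}$ traces on $2T$ points.

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-4Ne^{-T\eta^2/4}$, all these sets satisfy $\mathbb P_T(D)-\mathbb P(D)\le\eta\sqrt{\mathbb P_T(D)}$. Taking $\eta^2=CrL$, we get $\mathbb P_T(D)\le C'rL$ for all $D$, w.h.p. By Hölder's inequality,

$$
\mathbb P_T(|w|\mathbf 1_D)\le(\mathbb P_T|w|^5)^{1/5}\,\mathbb P_T(D)^{4/5}\le Cr^{3/4}.\tag{15}
$$

This bounds the error of passing to the net. ∎

Define

$$
W=\frac{1-ay}{\sqrt{1+a^2}},\qquad \chi_u=\frac{\beta-\mathbf 1\{u\cdot g<-b\}}{\varphi(b)},\qquad f_u=W\chi_u.
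$$

The factors are independent, $\mathbb EW^2=1$, and $|W|\le|w|$. By (13), both $\chi$ and $f$ are centred, with covariance $\xi(u\cdot u')$.

The next lemma is a Bahadur representation that is uniform over all portfolios.

**Lemma 2.** *W.h.p., uniformly in $u\in S^{d-1}$,*

$$
b-h(u)=\sqrt{1+a^2}\,\big(\mathbb P_Tf_u+O(r^{7/10})\big).
$$

*Proof.* The vector $v(u)=(A_u+b,B_u)$ minimizes the convex function $v\mapsto\mathbb P_T\rho_\beta(u\cdot g+b-v\cdot w)$. A subgradient of this function is

$$
S(u,v)=\mathbb P_T\big[w(I_{u,v}-\beta)\big]=\varphi(b)v+O(|v|^2)+Z(u,v).
$$

Here we expanded $\mathbb E[w(\Phi(v\cdot w-b)-\beta)]$ and used $\mathbb Eww^{\mathrm T}=I_2$.

At any one deterministic parameter value, $Z\to0$ in probability. So Lemma 1 with $\delta=3$ gives $\sup|Z|\le C\sqrt{rL}$ w.h.p. Let $\delta=C'\sqrt{rL}$ with $C'$ large. Then $v\cdot S(u,v)>0$ whenever $|v|=\delta$, and convexity gives $|v(u)|\le\delta$.

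At the minimizer, $|S(u,v(u))|\le\mathbb P_T(|w|\mathbf 1_D)$, where $D$ is the hyperplane of zero residuals. Almost surely no hyperplane contains more than $d+1$ of the points $(g_i,y_i)$. As in (15), we get $|S(u,v(u))|\le Cr^{3/4}$. Applying Lemma 1 with this $\delta$,

$$
\varphi(b)v(u)=-Z(u,0)+O\big((rL)^{3/4}\big).
$$

Finally, $b-h(u)=(1,-a_T)\cdot v(u)$, $a_T\to a$, and $(rL)^{3/4}\le Cr^{7/10}$. ∎

### 4.3. Comparison with a Gaussian field

Let $(\gamma_u)_{u\in S^{d-1}}$ be the centred Gaussian field with covariance $\xi(u\cdot u')$.

**Lemma 3.** *Let $U\subset S^{d-1}$ be finite, with $p=\log(2|U|)/T\le c$. For arbitrary real numbers $\pi_u$,*

$$
\Big|\mathbb E\max_{u\in U}(\pi_u+\mathbb P_Tf_u)-\mathbb E\max_{u\in U}\big(\pi_u+T^{-1/2}\gamma_u\big)\Big|\le Cp^{3/4}.
$$

*Proof.* For a probability measure $\nu$ on $U$, put

$$
\mathcal V(\nu)=\frac12\iint\mathbb E(\gamma_u-\gamma_{u'})^2\,d\nu(u)\,d\nu(u')=\mathbb E\operatorname{Var}_\nu(\chi).
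$$

We claim that, uniformly in $\nu$ and $0<\eta\le1$,

$$
\mathbb E\log\int e^{\eta X_u}\,d\nu(u)=\frac{\eta^2}2\,\mathcal V(\nu)\,(1+O(\eta))\qquad\text{for both }X=f\text{ and }X=\gamma.\tag{16}
$$

The error here is relative to $\mathcal V(\nu)$, which is what improves on the usual bound.

For $x\in\mathbb R^U$, let $\nu_x$ be the probability measure proportional to $e^x\nu$. Taylor's formula gives

$$
\log\int e^x\,d\nu-\int x\,d\nu=\int_0^1(1-t)\operatorname{Var}_{\nu_{tx}}(x)\,dt.
$$

The density $d\nu_{tx}/d\nu$ lies between $e^{-\operatorname{osc}x}$ and $e^{\operatorname{osc}x}$, where $\operatorname{osc}x=\max x-\min x$. The variances under the two measures therefore agree up to the same factors. For $x=\eta W\chi$ we have $\operatorname{osc}x\le C\eta|W|$. Since $W$ is independent of $\chi$ and $\mathbb E[W^2e^{\pm C\eta|W|}]=1+O(\eta)$, this proves (16) for $f$.

For $\gamma$, Gaussian integration by parts gives

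$$
\frac d{dt}\,\mathbb E\log\mathcal Z_t=\frac12\,\mathbb E\,\mathcal V(\nu_{\sqrt t\gamma}),\qquad \mathcal Z_t=\int e^{\sqrt t\gamma}\,d\nu.
$$

Jensen's inequality gives $\log\mathcal Z_t\ge\sqrt t\int\gamma\,d\nu$ and $\mathbb E\log\mathcal Z_t\le t\xi(1)/2$. These, with one more use of Jensen's inequality for the lower bound, yield

$$
e^{-t\xi(1)}\le\mathbb E\big[e^{\sqrt t(\gamma_u+\gamma_{u'})}\mathcal Z_t^{-2}\big]\le e^{8t\xi(1)}.
$$

Thus $\mathbb E\,\mathcal V(\nu_{\sqrt t\gamma})=\mathcal V(\nu)(1+O(t))$. Integrating over $0\le t\le\eta^2$ completes the proof of (16).

Consequently, for small $\eta$ and every $\nu$,

$$
\mathbb E\log\int e^{(1-C\eta)\eta\gamma}\,d\nu\le\mathbb E\log\int e^{\eta f}\,d\nu\le\mathbb E\log\int e^{(1+C\eta)\eta\gamma}\,d\nu.
$$

Consider

$$
\frac1{\eta T}\,\mathbb E\log\sum_{u\in U}\exp\big(\eta T(\pi_u+\mathbb P_Tf_u)\big).
$$

Replace the $T$ copies of $f$ one at a time, taking for $\nu$ the measure defined by all the other terms. This places the expression between the two obtained by substituting $(1\pm C\eta)T^{-1/2}\gamma_u$ for $\mathbb P_Tf_u$.

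Passing from the logarithmic sums to maxima costs at most $p/\eta$. Removing the factors $1\pm C\eta$ costs at most $C\eta T^{-1/2}\mathbb E\max_U|\gamma_u|\le C\eta\sqrt p$. Choose $\eta=p^{1/4}$. ∎

### 4.4. The maximum of the Gaussian field

We use the following result of Chen and Sen (2017, Theorem 1); see also Jagannath and Tobasco (2017).

*Let $\zeta$ be a polynomial with non-negative coefficients and $\zeta(0)=\zeta'(0)=0$. Let $X$ be a centred Gaussian field on $S^{d-1}$ with covariance $\zeta(u\cdot u')$, and let $e$ be a unit vector. Then*

$$
\lim_{d\to\infty}\mathbb E\max_u\big(d^{-1/2}X_u+H\,e\cdot u\big)=\inf_\psi\frac12\Big[H^2\psi(0)+\int_0^1\Big(\zeta''\psi+\frac1\psi\Big)\Big],\tag{17}
$$

*with $\psi$ as in (4).*

Chen and Sen write $\psi$ as a constant minus the integral of a non-negative non-decreasing function, and require $\psi(1-)>0$. Adding a small constant to $\psi$ shows that this requirement does not change the infimum. Our field has $\xi'(1-)=\infty$, so an approximation is needed.

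**Lemma 4.** *For $H\ge0$, $\ \mathbb E\max_u\big(d^{-1/2}\gamma_u+H\,e\cdot u\big)\to\mathcal E(H)$ as $d\to\infty$.*

*Proof.* By (14), $\mathbb E(\gamma_u-\gamma_{u'})^2\le C|u-u'|$. Dudley's entropy bound shows that $\gamma$ has a continuous version. It also bounds the expected oscillation of $\gamma$, over pairs at $L^2$ distance at most $\eta\le 1$, by

$$
C\sqrt d\int_0^\eta\sqrt{\log(C/t)}\,dt.\tag{18}
$$

The Hermite expansion of $\chi_u$ gives $\xi(t)=\sum_{j\ge1}\xi_jt^j$, with $\xi_j\ge0$, $\xi_1=1$ and $\sum_j\xi_j<\infty$. Split $\gamma$ into independent fields with covariances $t$, $\zeta_N(t)=\sum_{j=2}^N\xi_jt^j$, and the remainder.

The remainder has smaller increments than $\gamma$, and its variance tends to zero as $N\to\infty$. By (18), its contribution tends to zero uniformly in $d$. The linear part combines with $He$ into a vector whose length tends to $\sqrt{1+H^2}$ in $L^1$. The middle part is independent of that vector and rotation invariant, so (17) applies.

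The required limit therefore equals $\lim_N\mathcal E_N(H)$, where $\mathcal E_N$ is (4) with $\zeta_N''$ in place of $\xi''$. Clearly $\mathcal E_N\le\mathcal E$. Conversely, replace any admissible $\psi$ by $\min\{\psi(t),M(1-t)^{3/4}\}$, which is also admissible. This gives

$$
\mathcal E(H)\le\mathcal E_N(H)+\frac2M+\frac M2\int_0^1(\xi''-\zeta_N'')(t)\,(1-t)^{3/4}\,dt.
$$

Since $\xi''\le C(1-t)^{-3/2}$, the integral tends to zero as $N\to\infty$. Then let $M\to\infty$. ∎

Part 2 of the next lemma is the full replica symmetry breaking solution of Chen and Sen (2017), verified here for our singular $\xi$.

**Lemma 5.**

1. *The function $\mathcal E$ is convex and $1$-Lipschitz, and $\mathcal E(H)\ge\sqrt{1+H^2}$. It is $C^1$ on $(0,\infty)$, with $\mathcal E'>0$. The ratio $H/\mathcal E(H)$ is strictly increasing.*
2. *Let $t\in(0,1)$ solve $t\xi''(t)-\xi'(t)=H^2$. If $(\xi'')^{-1/2}$ is concave on $[t,1)$, then $\mathcal E(H)=\mathcal E_0(t)$.*
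3. *As $H\to\infty$,*

$$
\frac{\mathcal E(H)}H-1\sim\frac94\Big(\frac{e^{b^2/2}}{H^2}\Big)^{2/3},\qquad 1-\mathcal E'(H)\sim\frac34\Big(\frac{e^{b^2/2}}{H^2}\Big)^{2/3}.
$$

*Proof.* 1. Convexity and the Lipschitz bound follow from Lemma 4. The lower bound follows from $\int_0^11/\psi\ge1/\psi(0)$. By (4), $\mathcal E$ is also a concave function of $H^2$, so its one-sided derivatives agree for $H>0$. They are positive because this concave function is unbounded above. Finally, $\mathcal E-H\mathcal E'\ge\mathcal E-H>0$.

2. Since $\xi'''>0$ on $(0,1)$, the function $t\xi''-\xi'$ increases from $-1$ to $\infty$, so $t$ is well defined. Convexity of $\xi'$ gives $H^2+\xi'(t')\ge t'\xi''(t)$ for $0\le t'\le t$. A non-increasing positive function on $[0,t]$ is a mixture of indicators of initial intervals. Hence

$$
(1+H^2)\psi(0)+\int_0^t\xi''\psi\ \ge\ \xi''(t)\int_0^t\psi .
$$

The inequality of arithmetic and geometric means now gives $\mathcal E(H)\ge\mathcal E_0(t)$. Equality holds for $\psi(t')=\xi''(\max\{t,t'\})^{-1/2}$, which is admissible under the hypothesis.

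3. With $\Pi(t)=b^2(1-t)+t+t^2$ we have

$$
\xi''(t)=\frac{e^{b^2t/(1+t)}\,\Pi(t)}{(1-t)^{3/2}(1+t)^{5/2}}.\tag{19}
$$

So $(\xi'')^{-1/2}$ is $(1-t)^{3/4}$ times a function that is smooth and positive at $1$. It is therefore concave near $1$, and part 2 applies for large $H$. Differentiating in $t$ gives $\mathcal E'(H)=H/\sqrt{\xi''(t)}$.

Put $p=1-t$. Then $\xi'/\xi''\sim2p$ and $\int_t^1\sqrt{\xi''}\sim4p\sqrt{\xi''(t)}$. Consequently

$$
\frac H{\sqrt{\xi''(t)}}=1-\frac32p+o(p),\qquad \frac{\mathcal E(H)}{\sqrt{\xi''(t)}}=1+3p+o(p).
$$

Since $H^2\sim\xi''(t)\sim e^{b^2/2}(2p)^{-3/2}$, both claims follow. ∎

### 4.5. A lemma about the sample objective

For a vector $\lambda$ and a number $t\ge0$, put

$$
M_T(\lambda)=\max_{|u|=1}\big(\lambda\cdot u-h(u)\big),\qquad F(\tau,t)=\tau\,\mathcal E(t/\tau).
$$

**Lemma 6.** *W.h.p., for all $\lambda\in\operatorname{span}(e_1,e_2)$ with $|\lambda|\le2b$,*

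$$
\big|M_T(\lambda)+b-F(\tau,|\lambda|)\big|\le C\tau r^{1/5}.
$$

*The same holds when $u$ and $\lambda$ are restricted to a deterministic subspace, with $r$ the limit of its dimension divided by $T$.*

*Proof.* Fix $\lambda$ and put $\pi_u=\lambda\cdot u/\sqrt{1+a^2}$. Let $U$ be an $r$-net of the sphere with at most $(3/r)^d$ points. By Lemmas 1 and 2, w.h.p.

$$
\frac{M_T(\lambda)+b}{\sqrt{1+a^2}}=\max_{u\in U}(\pi_u+\mathbb P_Tf_u)+O(r^{7/10}).
$$

Since $|f_u|\le C|w|$, the Efron–Stein inequality bounds the variance of this maximum by $C/T$. We may therefore replace it by its mean.

Lemma 3 replaces $\mathbb P_Tf_u$ by $T^{-1/2}\gamma_u$ at a cost of $O((rL)^{3/4})$. By (18), returning from $U$ to the whole sphere costs $O(r\sqrt L)$. By Lemma 4, the resulting mean tends to $\sqrt r\,\mathcal E(|\lambda|/\tau)$. As $\sqrt{1+a^2}\,r^{7/10}=\tau r^{1/5}$, the estimate holds for this $\lambda$.

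Both $M_T(\lambda)$ and $F(\tau,|\lambda|)$ are $1$-Lipschitz in $\lambda$. A finite net of the disc, of size independent of $T$, therefore gives uniformity. Restricting to a subspace only changes the dimension of $g$. ∎

### 4.6. Proofs of the main theorems

**Proof of Theorem 1.** Let $\tau_*=\sqrt{(1+a^2)r_*}=b/\mathcal E(H_*)$, so that $F(\tau_*,bs)=b$. The function $\tau\mapsto F(\tau,bs)-bs$ is convex and tends to zero as $\tau\to0$. Hence

$$
F(\tau,bs)-b\ \begin{cases}\le b(1-s)(\tau/\tau_*-1),&\tau\le\tau_*,\\ \ge b(1-s)(\tau/\tau_*-1),&\tau\ge\tau_*.\end{cases}\tag{20}
$$

By Lemma 5, $1-H/\mathcal E(H)\ge c\,\mathcal E(H)^{-4/3}$ for all $H\ge0$. Since $\tau_*\ge\sqrt{r_*}$, this gives

$$
b(1-s)\ge c\,\tau_*^{4/3}\ge c\,\tau_*r_*^{1/6}.
$$

Put $\varepsilon=C_1r_*^{1/30}$, with $C_1$ to be chosen. Take $r_0$ so small that $\varepsilon<1$ and Lemma 6 applies to all ratios up to $2r_0$. Suppose that $r\le(1-\varepsilon)r_*$ or $r=(1+\varepsilon)r_*$. By (20),

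$$
|F(\tau,bs)-b|\ge c\,\varepsilon\,\tau_*r_*^{1/6}=c\,C_1\tau_*r_*^{1/5}.
$$

For $C_1$ large, this exceeds twice the error in Lemma 6.

Apply that lemma in $e_1^\perp$ with $\lambda=bs_Te_2$. W.h.p. the minimum of $J$ on the unit sphere of $e_1^\perp$ is positive in the first case and negative in the second. The criterion of Section 4.1 gives the conclusion in both cases.

If $r>(1+\varepsilon)r_*$, use a subspace of $e_1^\perp$ that contains $e_2$ and has dimension $\lfloor(1+\varepsilon)r_*T\rfloor$. W.h.p. it already contains a direction with $J<0$. ∎

**Proof of Theorem 2.** In this proof constants may depend on $\beta,s,\varepsilon$. We write $o(1)$ for a quantity bounded w.h.p. by a function of $r,\beta,s,\varepsilon$ that tends to zero as $r\to0$.

Put $\omega=\tau^{4/3}$. The error in Lemma 6 is at most $C\omega r^{1/30}$. On the range $0<\tau\le\sqrt{1-\varepsilon}\,\tau_*$, Lemma 5 gives

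$$
b_\tau-bs\ge c,\qquad \kappa_\tau\ge c,\qquad b-b_\tau\ge c\,\omega.\tag{21}
$$

Moreover, $H^{4/3}(1-\mathcal E'(H))$ is continuous on $(0,\infty)$ and has a finite limit at infinity. Hence, uniformly in $\tau$,

$$
\partial_tF(\tau,t)=\kappa_\tau+o(\omega)\qquad\text{whenever } t=b_\tau+o(1).\tag{22}
$$

*The optimal value.* Consider the continuous function $V\mapsto M_T(Ve_1+bs_Te_2)$. By Lemma 6 and (20), it is w.h.p. negative at $V=0$. It is positive at $V=b$, because $F(\tau,b)-b\ge\kappa_\tau(b-b_\tau)\ge c\,\omega$. Let $V\in(0,b)$ be a root, and put $\lambda_T=Ve_1+bs_Te_2$.

Then $J(z)\ge V\,z\cdot e_1$ for all $z$. For unit vectors, equality holds exactly at the maximizers $u$ in $M_T(\lambda_T)$. Each such $u$ satisfies

$$
V\,u\cdot e_1=J(u)\ge-M_T(bs_Te_2)>0.
$$

So the minimum of $J$ on the feasible set is $\ell V$, and its minimizers are exactly the vectors $z_T=\ell u/(u\cdot e_1)$.

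By Lemma 6, $F(\tau,|\lambda_T|)=b+o(\omega)$, while $F(\tau,b_\tau)=b$. Monotonicity of $F(\tau,\cdot)$, together with (21) and (22), gives

$$
|\lambda_T|=b_\tau+o(\omega),\qquad V=\sqrt{b_\tau^2-b^2s^2}+o(\omega).
$$

Combined with (2), (12) and (21), this proves (6).

*The true risk.* Each maximizer $u$ satisfies

$$
(\lambda-\lambda_T)\cdot u\le M_T(\lambda)-M_T(\lambda_T)\qquad\text{for all }\lambda.
$$

Put $e=\lambda_T/|\lambda_T|$, let $e'$ be a unit vector orthogonal to $e$ in $\operatorname{span}(e_1,e_2)$, and set $\eta=r^{1/60}$.

Taking $\lambda=\lambda_T\pm\eta e$ and using Lemma 6 and (22), we get $e\cdot u=\kappa_\tau+o(\omega)$. Taking $\lambda=\lambda_T\pm\eta e'$ changes $|\lambda|$ by $O(\eta^2)$, and gives $e'\cdot u=o(1)$. Therefore

$$
|z_T|=\frac{\ell\,b_\tau}{\kappa_\tau V}\,(1+o(1)),\qquad h(u)=\lambda_T\cdot u=b_\tau\kappa_\tau+o(\omega).
$$

By (12), the left side of (7) equals $|z_T|(b-h(u))$, up to a term that tends to zero in probability. Since $b-b_\tau\kappa_\tau\ge b-b_\tau\ge c\,\omega$, this proves (7). ∎

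**Proof of Corollary 1.** As $s\to1$ we have $H_*\to\infty$. Lemma 5 gives $\mathcal E(H_*)\sim H_*$ and $1-s\sim\frac94(e^{b^2/2}/H_*^2)^{2/3}$. Substitution in (5) yields (8).

For fixed $\alpha$ and $r\to0$ we have $H_\tau\sim b/\tau$. Thus $b-b_\tau\sim\frac94b\varrho$ and $1-\kappa_\tau\sim\frac34\varrho$. The main terms of (6) and (7) are therefore asymptotic to $\frac94b\sigma_*\varrho$ and $3b\sigma_*\varrho$. Apply Theorem 2 with a smaller $\varepsilon$ and subtract. ∎

### 4.7. Additional remarks

*Example 1.* At $t=1/2$ we have $t\xi''/\xi'=2b^2/9+1/3\le1$. So the root in part 2 of Lemma 5 is at least $1/2$ for every $H$, and it suffices to check concavity on $[1/2,1)$.

By (19), $(\xi'')^{-1/2}=(1-t)^{3/4}e^{N(t)}$, where

$$
N'=\frac5{4(1+t)}-\frac{b^2}{2(1+t)^2}-\frac{\Pi'}{2\Pi},\qquad
N''=\frac{b^2}{(1+t)^3}-\frac5{4(1+t)^2}-\frac1\Pi+\frac{\Pi'^2}{2\Pi^2}.
$$

For $2\le b^2\le3$ and $1/2\le t\le1$ we have $7/4\le\Pi\le9/4$ and $|\Pi'|\le1$. Hence $-1/8\le N'\le1$ and $N''\le1/10$. With $p=1-t\le1/2$, the second derivative of $(\xi'')^{-1/2}$ has the sign of

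$$
-\frac3{16p^2}-\frac{3N'}{2p}+N'^2+N''\ \le\ -\frac38+\frac1{64}+\frac1{10}<0.
$$

*Example 2.* The argument parallels that for parametric VaR. Let $r<1$. On $e_1^\perp$ the objective is

$$
J(u)=b\sqrt{u^{\mathrm T}Su}-\lambda\cdot u,\qquad \lambda=bs_Te_2+\bar g,
$$

where $S$ is the residual covariance matrix and $\bar g$ is the fitted value of $g$ at $y=-a_T$.

Given the $y_i$, we have $\bar g\sim\mathcal N(0,v_TI)$ with $Tv_T\to1+a^2$, and $(T-2)S$ is an independent Wishart matrix. Thus $|\lambda|^2\to b^2s^2+\tau^2$. Also, $|\lambda|^2/(\lambda^{\mathrm T}S^{-1}\lambda)$ has the law of $\chi^2_{T-n+1}/(T-2)$, which tends to $1-r$. The minimum of $J$ on the sphere has the sign of $b^2-\lambda^{\mathrm T}S^{-1}\lambda$, and (11) follows. For $r\ge1$, restrict to a subspace as before.

*Example 3.* The feasible vectors $z=\Sigma^{1/2}x$ form a hyperplane $\{z\cdot e_1=\sigma_*\}$ in their $(n-1)$-dimensional span. Formula (12) holds with $K=K_T=-E$, with $s=s_T=0$, and with $-h(z)$ the $\lceil\beta T\rceil$-th smallest $z\cdot g_i$. This order statistic is continuous and positively homogeneous in $z$, and it is a regression quantile with an intercept only. The proofs therefore apply with $w=W=1$, scalar $v$, and $a=0$.

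## 5. Future research

Several questions remain. What is the exact critical ratio when it is not small? How does the two-thirds law change when short sales are forbidden, or when returns are heavy-tailed or serially dependent? Finally, our theorems concern global minimizers of a non-convex objective. Can a polynomial-time algorithm reach the in-sample value in (9)?
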